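# Limits on the failure probability in unconstrained global optimization of functions with low effective dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how reliably one can minimize a function on $\mathbb R^D$ that varies only along an unknown $d_e$-dimensional subspace and has a minimizer within distance $\mu$ of the origin. Cartis and Otemissov analysed a Gaussian linear embedding of a box $[-\delta,\delta]^d$, whose failure probability $\eta$ decays like $\delta^{-(d-d_e+1)}$. We determine how far this trade-off can be improved when the embedding is any random map, linear or not, with Lipschitz constant at most $\sqrt D$, the scale of a Gaussian matrix. For $d_e\le d\le D$, $D\ge2$ and $0\le\eta\le1/4$, the smallest possible $\delta$ is $(\mu/d)\min\{D,\log(1/\eta)\}^{1/d}$, up to absolute constants.

We then consider arbitrary adaptive randomized algorithms for $L$-Lipschitz objectives. For accuracy $\epsilon\le L\mu/(24\sqrt{d_e})$ and $e^{-D}\le\eta\le1/4$, the optimal number of evaluations is $(L\mu/\epsilon)^{d_e}\log(1/\eta)$, up to a factor $O(d_e^5+d_e\log\log(1/\eta))$. For fixed $d_e$, restarting the Gaussian method is therefore nearly optimal in this range.

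**Keywords:** global optimization, random embeddings, low effective dimensionality, lower bounds, Gaussian hole probabilities

## 1 Introduction

We consider the problem

$$f^*=\min_{x\in\mathbb R^D}f(x),\tag{P}$$

where $f$ is continuous and depends only on the projection of $x$ onto an unknown subspace of dimension $d_e$. We assume that some global minimizer has norm at most $\mu$.

Building on Wang et al. [20], Cartis and Otemissov [8] study the REGO method, which replaces (P) by

$$\min f(Ay)\quad\text{subject to}\quad y\in\mathcal Y=[-\delta,\delta]^d,\tag{RP}$$

where $A$ is a $D\times d$ Gaussian matrix and $d\ge d_e$. The reduced problem is *successful* if its minimum equals $f^*$. They prove that it fails with probability at most $\mathbb P[\chi^2_{d-d_e+1}<\mu^2/\delta^2]$, whatever the value of $D$. They also ask for the best values of $d$ and $\delta$, and they suggest investigating other random or deterministic matrices.

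**Example 1.1.** Let $f$ be the distance to an affine subspace of codimension $d_e$ lying at distance $\mu$ from the origin. By [8, Theorem 3.7], the shortest $y^*$ with $f(Ay^*)=0$ satisfies $\mu^2/\|y^*\|^2\sim\chi^2_{d-d_e+1}$. Since points of $\mathcal Y$ have norm at most $\sqrt d\,\delta$,

$$\mathbb P[\text{(RP) fails}]\ge\mathbb P\big[\chi^2_{d-d_e+1}<\mu^2/(d\delta^2)\big].$$

The polynomial decay in $\delta$ is thus a property of the method. When $d=d_e$, failure probability $\eta\le1/4$ requires $\delta$ of order at least $\mu/(\sqrt d\,\eta)$.

We ask how much of this unreliability is forced by not knowing the subspace. We measure the cost first by the size of the box, and then by the number of function evaluations.

**Related work.** The choice of the reduced domain is studied in [4]. Multiple Gaussian embeddings are analysed in [6, 7], and subspaces learned from sampled gradients in [5]. These papers give guarantees for particular schemes. Doerr and Mayer [10] prove lower bounds for recovering ridge functions, but their queries are confined to a cube, whereas ours may lie anywhere in $\mathbb R^D$.

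For Lipschitz objectives, the classical volume argument [17] shows that order $(L\mu/\epsilon)^{d_e}$ evaluations are necessary. If the subspace is known, a grid attains this order for fixed $d_e$ and never fails. If it is unknown, random search [3] and restarted embeddings pay an additional factor $\log(1/\eta)$. We know of no published lower bound for this class that accounts for that factor.

One special case of our first theorem is known. The shortest curve in $\mathbb R^D$ meeting every hyperplane within unit distance of the origin has length of order $D^{3/2}$; see [1] and Nazarov's estimate presented in [12]. This corresponds to $d=d_e=1$ and $\eta=0$.

**Our contributions.** Let $D\ge2$ and $0\le\eta\le1/4$, and put

$$\ell=\min\{D,\log(1/\eta)\},\tag{1.1}$$

with $\ell=D$ when $\eta=0$.

1. For $d_e\le d\le D$, we replace $y\mapsto Ay$ by an arbitrary random $\sqrt D$-Lipschitz map chosen independently of $f$. The smallest half-width that allows failure probability $\eta$ is $(\mu/d)\,\ell^{1/d}$, up to absolute constants (Theorem 4.2). The gap $d-d_e$, which governs (RP), plays no role.

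2. For $L$-Lipschitz objectives and $\epsilon\le L\mu/24$, every algorithm that finds an $\epsilon$-minimizer with probability $1-\eta$ using $N$ evaluations satisfies
$$N+1\ \ge\ c\Big(\frac{L\mu}{\epsilon}\Big)^{d_e}\frac{\ell}{d_e^5+d_e\log\ell}$$
(Corollary 5.6). The algorithm may be adaptive and may see derivatives. If $\epsilon\le L\mu/\sqrt{d_e}$, then $\lceil4\sqrt{d_e}\,(L\mu/\epsilon)^{d_e}\log(1/\eta)\rceil$ evaluations suffice (Proposition 5.7).

The second result rests on a lower bound for the probability that a Gaussian projection of an arbitrary finite set leaves a small ball empty (Theorem 5.4).

**Paper outline.** Section 2 gives the definitions and reduces both questions to hitting an affine subspace. Section 3 constructs the embedding, and Section 4 proves that its box size is optimal up to a constant. Section 5 treats general algorithms, and Section 6 concludes. Appendix A states the standard results that we use.

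**Notation.** We abbreviate $k=d_e$. A Gaussian matrix has independent standard normal entries, and $Z$ is a standard normal variable. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\omega_k$ for the volume of the unit ball in $\mathbb R^k$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Functions with low effective dimensionality

### 2.1 Definitions and assumptions

The *effective dimension* of $f$ is the least dimension of a linear subspace $\mathcal T$ such that $f$ is invariant under translations by $\mathcal T^\perp$.

**Assumption 2.1.** The function $f:\mathbb R^D\to\mathbb R$ is continuous, has effective dimension $k\ge1$ and attains its minimum at a point of norm at most $\mu$.

Multiplying $A$ by a constant has the same effect as enlarging $\delta$, so embeddings can only be compared at a fixed scale. We use the scale $\sqrt D$, which is the order of $\|A\|$ for a Gaussian matrix with $d\le D$.

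**Definition 2.2.** An *admissible embedding* is a random $\sqrt D$-Lipschitz map $\Phi:\mathcal Y\to\mathbb R^D$ whose law does not depend on $f$. Its *failure probability* is

$$\sup_f\ \mathbb P\Big[\min_{y\in\mathcal Y}f(\Phi(y))>f^*\Big],$$

where $f$ ranges over the functions satisfying Assumption 2.1. We denote by $\delta^*(\eta)$ the infimum of those $\delta$ for which some admissible embedding has failure probability at most $\eta$.

### 2.2 Geometric description

A *target* is an affine subspace of $\mathbb R^D$ of codimension $k$ at distance at most $\mu$ from the origin.

**Lemma 2.3.** Under Assumption 2.1, the set of global minimizers contains a target. Conversely, for every target $\mathcal A$ and all $L,b>0$, the function

$$f_{\mathcal A}(x)=L\min\{\operatorname{dist}(x,\mathcal A),\,b\}\tag{2.1}$$

is $L$-Lipschitz, satisfies Assumption 2.1 and has $\mathcal A$ as its set of minimizers.

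*Proof.* For the first claim take $x^*+\mathcal T^\perp$, where $x^*$ is a minimizer of norm at most $\mu$. The function (2.1) is invariant under translations parallel to $\mathcal A$. It is invariant under no others, because its zero set is $\mathcal A$. Its effective dimension is therefore $k$, and the remaining properties are immediate. ∎

The failure probability of $\Phi$ is thus the supremum, over all targets, of the probability that $\Phi(\mathcal Y)$ misses the target.

## 3 Constructing a folded embedding

A Gaussian embedding of a box of half-width about $\mu/d$ may succeed only with exponentially small probability. However, a box that is larger by a constant factor has room for exponentially many independent attempts. We join these attempts into a single Lipschitz map.

Throughout this section $k\le d\le D$ and $h=10\mu/d$. Every target contains a set $\{x:U^Tx=z\}$, where $U\in\mathbb R^{D\times d}$ has orthonormal columns and $\|z\|\le\mu$. For such a pair, define

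$$\mathcal R(U,z)=\big\{M\in\mathbb R^{D\times d}:\ U^TM\text{ is invertible and }\|(U^TM)^{-1}z\|_\infty\le h\big\}.$$

If $M\in\mathcal R(U,z)$, then $M[-h,h]^d$ meets the target. Let $\nu$ be the law of $A/5$ conditioned on $\|A\|\le5\sqrt D$, where $A$ is Gaussian.

**Lemma 3.1.** For every such pair, $\nu(\mathcal R(U,z))\ge60^{-d}$.

*Proof.* The case $z=0$ is immediate. Otherwise let $y^*=(U^TA)^{-1}z$. By Lemma A.1, $\|y^*\|$ has the law of $\|z\|/|Z|$, and the direction $\theta=y^*/\|y^*\|$ is uniform and independent of $\|y^*\|$. Lemma A.2(i) gives

$$\mathbb P\big[\|y^*\|\le\mu/\sqrt d\,\big]\ge\mathbb P\big[|Z|\ge\sqrt d\,\big]\ge e^{-2d}.$$

Representing $\theta$ as a normalized Gaussian vector, we also have

$$\mathbb P\big[\|\theta\|_\infty\le2/\sqrt d\,\big]\ge\mathbb P[1/2\le|Z|\le1]^d\ge4^{-d}.$$

Hence $\|5y^*\|_\infty\le h$ with probability at least $30^{-d}$. By Lemma A.2(ii), $\mathbb P[\|A\|>5\sqrt D]\le e^{-9D/2}\le90^{-d}$. The claim follows from $30^{-d}-90^{-d}\ge60^{-d}$. ∎

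**Lemma 3.2.** Let $M_1,\dots,M_m\in\mathbb R^{D\times d}$ have norm at most $\sqrt D$, and let $\delta\ge10hm^{1/d}$. Then there is a $\sqrt D$-Lipschitz map $\Phi:\mathcal Y\to\mathbb R^D$ whose image contains $M_j[-h,h]^d$ for every $j$.

*Proof.* Put $R=\sqrt d\,h$. Take a maximal $4R$-separated subset of the centred cube of half-width $9hm^{1/d}$. The balls of radius $4R$ about its points cover this cube. Since $\omega_d\le(2\pi e/d)^{d/2}$, each ball has volume at most $(18h)^d$. The subset therefore contains $m$ points $c_1,\dots,c_m$, and each cube $c_j+[-h,h]^d$ lies in $\mathcal Y$.

Define

$$F(y)=\begin{cases}y,&\|y\|\le R,\\ (2R/\|y\|-1)\,y,&R\le\|y\|\le2R,\\ 0,&\|y\|\ge2R,\end{cases}\qquad\Phi(y)=\sum_{j=1}^mM_jF(y-c_j).$$

The map $F$ is continuous. In the middle region its Jacobian is symmetric, with radial eigenvalue $-1$ and tangential eigenvalues in $[0,1]$. Thus $F$ is 1-Lipschitz.

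The open balls of radius $2R$ about the $c_j$ are disjoint. The Jacobian of the Lipschitz map $\Phi$ therefore has norm at most $\sqrt D$ almost everywhere, so $\Phi$ is $\sqrt D$-Lipschitz. Finally, $\Phi(c_j+y)=M_jy$ for $y\in[-h,h]^d$. ∎

**Theorem 3.3.** For $k\le d\le D$ and $0\le\eta\le1/4$, we have $\delta^*(\eta)\le C(\mu/d)\,\ell^{1/d}$. Moreover, if $\delta\ge C\mu D^{1/d}/d$, one deterministic admissible embedding succeeds for every $f$ satisfying Assumption 2.1.

*Proof.* For $\eta>0$, draw $m=\lceil60^d\log(1/\eta)\rceil$ independent matrices from $\nu$ and apply Lemma 3.2. By Lemma 3.1, a given target is missed with probability at most $(1-60^{-d})^m\le\eta$. Hence $\delta^*(\eta)\le C(\mu/d)(\log(1/\eta))^{1/d}$.

For the deterministic statement, let $B=U^TM$, and let $B_i$ be $B$ with its $i$th column replaced by $z$. By Cramer's rule, $M\in\mathcal R(U,z)$ exactly when

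$$\det B\ne0\qquad\text{and}\qquad(\det B_i)^2\le h^2(\det B)^2\quad(1\le i\le d).$$

These are $d+1$ polynomial conditions of degree at most $4d$, with $(D+1)d$ parameters $(U,z)$. By Theorem A.4(i), the family of sets $\mathcal R(U,z)$ has VC dimension at most $CDd^2$.

Lemma 3.1 and Theorem A.4(ii) now give at most $CDd^3\,60^d$ matrices of norm at most $\sqrt D$ such that every $\mathcal R(U,z)$ contains one of them. The $d$th root of this number is at most $CD^{1/d}$, so Lemma 3.2 yields the deterministic embedding. The better of the two constructions gives the bound on $\delta^*(\eta)$. ∎

## 4 Bounding the success of any reduced problem

We show that a Lipschitz image of a small box stays on one side of a random hyperplane with appreciable probability. The argument is Talagrand's combination of chaining with Šidák's inequality (see [16]), carried out with explicit dependence on $d$.

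**Lemma 4.1.** Let $\phi:\mathcal Y\to\mathbb R^D$ be 1-Lipschitz, let $g$ be a standard Gaussian vector and put $X(y)=\langle g,\phi(y)\rangle$. For every $r>0$,

$$\mathbb P\Big[\sup_{y\in\mathcal Y}|X(y)-X(0)|\le24dr\Big]\ge\exp\big(-18(\delta/r)^d\big).$$

*Proof.* For $j\ge1$, divide $\mathcal Y$ into $2^{jd}$ dyadic cubes, and set

$$u_j=2^jr/\delta,\qquad t_j=4\sqrt d\,\min\{u_j^2,u_j^{1/2}\}.$$

The increment of $X$ from the centre of a cube at level $j$ to the centre of its parent has standard deviation at most $\sqrt d\,r/u_j$. Require every such increment to have absolute value at most $t_j\sqrt d\,r/u_j$. Summing along chains of cubes and using continuity, we then have

$$\sup_y|X(y)-X(0)|\le4dr\sum_j\min\{u_j,u_j^{-1/2}\}\le24dr.$$

There are $(\delta/r)^du_j^d$ requirements at level $j$, each holding with probability at least $1-e^{-t_j^2/2}$. By Theorem A.3, they all hold with probability at least $\exp(-(\delta/r)^dS)$, where

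$$S=-\sum_ju_j^d\log\big(1-e^{-t_j^2/2}\big).$$

If $u_j\le1$, the inequality $-\log(1-e^{-s})\le\log(1+1/s)$ bounds the $j$th term by $u_j\log(9/(8u_j^4))\le5\sqrt{u_j}$. These terms sum to less than $17.1$. If $u_j>1$, the term is at most $2u_j^de^{-8du_j}\le2e^{-7u_j}$, and these terms sum to less than $0.01$. Thus $S\le18$. ∎

**Theorem 4.2.** Let $1\le d_e\le d\le D$, $D\ge2$ and $0\le\eta\le1/4$. Then

$$c\,\frac\mu d\,\min\{D,\log(1/\eta)\}^{1/d}\ \le\ \delta^*(\eta)\ \le\ C\,\frac\mu d\,\min\{D,\log(1/\eta)\}^{1/d}.$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound, fix a realization of an admissible $\Phi$. Apply Lemma 4.1 with $\phi=\Phi/\sqrt D$ and $r=\mu/(500d)$, so that $24dr\le e^{-3}\mu$.

The event in that lemma is invariant under $g\mapsto-g$. Adding the condition $X(0)\le0$ therefore costs at most a factor of two. By Lemma A.2(iii), $\|g\|>e^{-3}\sqrt D$ except with probability at most $e^{-2D}$. When all three conditions hold,

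$$\langle g,\Phi(y)\rangle\le e^{-3}\mu\sqrt D<\mu\|g\|\qquad\text{for all }y\in\mathcal Y.$$

By Fubini's theorem, some fixed hyperplane at distance $\mu$ from the origin is missed by the random set $\Phi(\mathcal Y)$ with probability at least

$$\tfrac12\exp\big(-18(500d\delta/\mu)^d\big)-e^{-2D}.\tag{4.1}$$

This hyperplane contains a target, so (4.1) is a lower bound on the failure probability.

If $\delta\le\mu\ell^{1/d}/(90000d)$, then (4.1) is at least $\frac12e^{-\ell/10}-e^{-2\ell}$. Since $\ell\ge\log4$, this exceeds $e^{-\ell}\ge\eta$. ∎

**Previous bounds.** When $d=d_e$, the guarantee in [8] uses $\delta$ of order $\mu/\eta$, and Example 1.1 shows that (RP) needs order $\mu/(\sqrt d\,\eta)$ at least. The optimal embedding gains a further factor $\sqrt d$, and it replaces $1/\eta$ by at most $(\log(1/\eta))^{1/d}$. When $d\ge\max\{d_e,\log D\}$, a deterministic embedding with $\delta=C\mu/d$ never fails. The price of folding is that $f\circ\Phi$ need not inherit properties of $f$ such as convexity.

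## 5 Bounding the success of any algorithm

A Lipschitz image of a box is a very special search set. We now allow queries anywhere, so there is no geometric structure on which to chain.

In this section $f$ satisfies Assumption 2.1 and is $L$-Lipschitz, and we put $\rho=L\mu/\epsilon$. An *algorithm* chooses at most $N$ query points and then an output $\hat x$. Each is a measurable function of a random seed and of the earlier answers. An answer may be any information determined by $f$ on arbitrarily small neighbourhoods of the query, such as its value and any derivatives that exist. The *failure probability* is $\sup_f\mathbb P[f(\hat x)>f^*+\epsilon]$.

We must show that many targets avoid all the queried points. The proof adapts four known ideas:

- We rescale the points by a regularized version of Forster's transform [11].
- We find a projection by solving an extremal problem, as in Bang's plank theorem [2].
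- We keep the projected points out of a ball using the Laplacian of a Coulomb-type potential, as in Lieb's separation argument for Coulomb systems (see [18]).
- We measure the set of minimizers by the Alexandrov–Bakelman–Pucci method [13, Section 9.1].

In Sections 5.1–5.3 we fix an integer $m\ge1$, a radius $0<r\le1$ and points $x_1,\dots,x_n\in\mathbb R^{D_0}$, where

$$nr^k\le m,\qquad D_0=1296\,k^5m.\tag{5.1}$$

### 5.1 Rescaling the points

For a positive definite matrix $\Sigma$, write

$$w_i=\Sigma^{1/2}x_i,\qquad s_i=\|w_i\|,\qquad R_i=\max\{1,s_i\},\qquad\mathcal I=\{i:s_i\ge1/D_0\},$$

and let $v_i=w_i/s_i$ for $i\in\mathcal I$.

**Lemma 5.1.** There is a matrix $\Sigma$ with $0\prec\Sigma\preceq I$ such that

$$\operatorname{tr}(I-\Sigma)\le4m,\qquad-\log\det\Sigma\le8m(2+\log D_0),\qquad\sum_{i\in\mathcal I}(r/R_i)^kv_iv_i^T\preceq\tfrac14I.$$

*Proof.* Define $\psi(0)=0$ and $\psi'(t)=\min\{D_0^2,\,t^{-1},\,t^{-3/2}\}$. Then $\psi$ is continuously differentiable on $[0,\infty)$ and $0\le\psi\le3+2\log D_0$. Let $\Sigma$ minimize

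$$\operatorname{tr}\Sigma-\log\det\Sigma+4r^k\sum_{i=1}^n\psi(x_i^T\Sigma x_i)$$

over positive definite matrices. A minimizer exists because the first two terms are coercive on this cone. Setting the gradient to zero and multiplying on both sides by $\Sigma^{1/2}$ gives

$$I-\Sigma=4r^k\sum_{i=1}^n\psi'(s_i^2)\,w_iw_i^T.\tag{5.2}$$

Thus $\Sigma\preceq I$. Since $t\psi'(t)\le1$, taking traces proves the first bound. Comparison with the candidate $I$ gives

$$-\log\det\Sigma\le\operatorname{tr}(I-\Sigma)+4m(3+2\log D_0),$$

which proves the second. For $i\in\mathcal I$ we have $s_i^2\psi'(s_i^2)=1/R_i\ge R_i^{-k}$, so the third also follows from (5.2). ∎

We keep this $\Sigma$ fixed from now on.

### 5.2 A repulsive potential

Fix a continuous radial function $\beta:\mathbb R^k\to[0,1]$ that equals $1$ for $\|u\|\le1$ and $0$ for $\|u\|\ge1+1/k$.

**Lemma 5.2.** For every $R\ge r$ there is a nonnegative $C^2$ function $\varphi_R$ on $\mathbb R^k$, vanishing for $\|u\|\ge(1+1/k)R$, such that

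$$\Delta\varphi_R(u)=(r/R)^k\beta(u/R)-\beta(u/r),\qquad\int\varphi_R\le6\omega_kR^2r^k/k.$$

*Proof.* Let $J(t)=\int_{\|u\|\le t}\beta$. Let $\varphi_R$ be the radial function that vanishes at infinity and has radial derivative

$$\frac{r^k\big(J(t/R)-J(t/r)\big)}{k\omega_kt^{k-1}}$$

at radius $t$. This derivative is nonpositive, and it is zero for $t\ge(1+1/k)R$. The sign and support of $\varphi_R$ follow.

Differentiation gives the stated Laplacian. As $t\to0$, the radial and tangential second derivatives both tend to $((r/R)^k-1)/k$, so $\varphi_R$ is $C^2$. Finally, integration by parts and $\int\beta\le e\omega_k$ give

$$\int\varphi_R=\frac1{2k}\int\|u\|^2\Delta\varphi_R\le\frac{(2R)^2r^ke\omega_k}{2k}\le\frac{6\omega_kR^2r^k}{k}.\qquad∎$$

For $z\in\mathbb R^k$, define on the Euclidean space of $k\times D_0$ matrices

$$W_z(H)=2k\sum_{i\in\mathcal I}s_i^{-2}\,\varphi_{R_i}(Hw_i-z),\qquad\mathcal K_z=\{H:\ I+\nabla^2W_z(H)\succeq0\}.$$

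**Lemma 5.3.** Every $H\in\mathcal K_z$ satisfies

1. $\|Hw_j-z\|>r$ for all $j\in\mathcal I$;
2. $0\le\det(I+\nabla^2W_z(H))\le e^{2km}$.

*Proof.* Fix $j\in\mathcal I$. Sum the quadratic form $I+\nabla^2W_z(H)$ over the $k$ unit directions $e_1v_j^T,\dots,e_kv_j^T$. Lemmas 5.1 and 5.2 give

$$0\le k+2k\sum_{i\in\mathcal I}\langle v_i,v_j\rangle^2\,\Delta\varphi_{R_i}(Hw_i-z)\le k+2k\Big(\frac14-\beta\Big(\frac{Hw_j-z}{r}\Big)\Big).$$

If $\|Hw_j-z\|\le r$, the right-hand side is $-k/2$, a contradiction. This proves the first claim.

For the second, apply $1+\lambda\le e^\lambda$ to the eigenvalues of $\nabla^2W_z(H)$, all of which are at least $-1$. Their sum is

$$2k\sum_{i\in\mathcal I}\Delta\varphi_{R_i}(Hw_i-z)\le2knr^k\le2km.\qquad∎$$

### 5.3 The probability of an empty ball

Put $\sigma_\pm=(1\pm\frac1{2k})\sqrt{D_0}$, and let $\mathcal S$ be the set of $k\times D_0$ matrices whose $k$ singular values lie in $[\sigma_-,\sigma_+]$. Let

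$$\mathcal Z=\{z\in\mathbb R^k:\ 1+2/k\le\|z\|\le1+3/k\}.$$

The volume of $\mathcal Z$ is at least $\omega_k$.

**Theorem 5.4.** Assume (5.1) and $0<r\le1$. Let $G$ be a $k\times D_0$ Gaussian matrix, and let $z$ be uniform on $\mathcal Z$ and independent of $G$. Then

$$\mathbb P\Big[G\in\mathcal S\ \text{ and }\ \min_{1\le i\le n}\|Gx_i-z\|>r\Big]\ge\exp\big(-1400\,m\,(k^5+k\log m)\big).$$

The bound depends on $n$ and $r$ only through $m$, and it places no restriction on the norms or correlations of the points.

*Proof.* We show that at least half of all Gaussian matrices can be moved into the required event, with a controlled loss of volume.

*Step 1: a set of starting matrices.* For a matrix $H_0$ with singular values $\sigma_a(H_0)$, set

$$\xi_z(H_0)=\max_a\big|\sigma_a(H_0)-\sqrt{D_0}\big|+\|H_0(I-\Sigma^{1/2})\|_F+\sqrt{2W_z(H_0)}.$$

We bound the mean of each term when $H_0$ is Gaussian and independent of $z$. The first mean is at most

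$$D_0^{-1/2}\,\mathbb E\|H_0H_0^T-D_0I\|_F\le\sqrt{k(k+1)}\le2k.$$

Since $(I-\Sigma^{1/2})^2\preceq I-\Sigma$, the second is at most $2\sqrt{km}$.

For the third, fix $i\in\mathcal I$. For every $H_0$, Lemma 5.2 gives

$$\mathbb E_z\,\varphi_{R_i}(H_0w_i-z)\le6R_i^2r^k/k.$$

If $s_i\ge1$, then $R_i=s_i$. If $s_i<1$, then $R_i=1$, and the left-hand side vanishes unless $\|H_0w_i\|\ge1/k$. By Markov's inequality, that event has probability at most $k^3s_i^2$. In both cases,

$$\mathbb E\,\varphi_{R_i}(H_0w_i-z)\le6k^2r^ks_i^2,$$

so $\mathbb EW_z(H_0)\le12k^3m$.

Altogether, $\mathbb E\,\xi_z(H_0)\le9k^{3/2}\sqrt m=\sqrt{D_0}/(4k)$. The compact sets

$$\mathcal E_z=\{H_0:\ \xi_z(H_0)\le\sqrt{D_0}/(2k)\}\subseteq\mathcal S$$

therefore satisfy $\mathbb P[H_0\in\mathcal E_z]\ge1/2$.

*Step 2: moving a starting matrix.* Fix $z\in\mathcal Z$ and $H_0\in\mathcal E_z$. Let $H$ be a global minimizer of

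$$\tfrac12\|H-H_0\|_F^2+W_z(H),$$

which exists because $W_z$ is continuous and nonnegative. The optimality conditions and comparison with $H_0$ give

$$H_0=H+\nabla W_z(H),\qquad H\in\mathcal K_z,\qquad\|H-H_0\|_F\le\sqrt{2W_z(H_0)}.$$

Consequently $\|H\|\le\sigma_+$ and

$$\|H\Sigma^{1/2}-H_0\|\le\sqrt{2W_z(H_0)}+\|H_0(I-\Sigma^{1/2})\|_F.$$

Singular values are 1-Lipschitz in the operator norm, so $H$ belongs to the compact set

$$\mathcal M_z=\{H\in\mathcal K_z:\ \|H\|\le\sigma_+,\ H\Sigma^{1/2}\in\mathcal S\}.$$

Thus the image of $\mathcal M_z$ under the $C^1$ map $H\mapsto H+\nabla W_z(H)$ contains $\mathcal E_z$. The area formula and Lemma 5.3 yield

$$\operatorname{vol}(\mathcal M_z)\ge e^{-2km}\operatorname{vol}(\mathcal E_z).\tag{5.3}$$

*Step 3: the ball is empty.* Let $H\in\mathcal M_z$ and $G=H\Sigma^{1/2}$, so that $G\in\mathcal S$ and $Gx_i=Hw_i$. For $i\in\mathcal I$, Lemma 5.3 gives $\|Gx_i-z\|>r$. For $i\notin\mathcal I$, we have $\|Gx_i\|\le\sigma_+/D_0<2/k$, and hence $\|Gx_i-z\|>1\ge r$.

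*Step 4: from volume to probability.* Right multiplication by $\Sigma^{1/2}$ multiplies volume by

$$(\det\Sigma)^{k/2}\ge\exp\big(-4km(2+\log D_0)\big).$$

On $\mathcal S$, the Gaussian density varies by a factor of at most $\exp(k(\sigma_+^2-\sigma_-^2)/2)=e^{D_0}$. Both $\mathcal E_z$ and $\mathcal M_z\Sigma^{1/2}$ lie in $\mathcal S$. Using (5.3) and averaging over $z$, we find that the required probability is at least

$$\tfrac12\exp\big(-D_0-km(10+4\log D_0)\big).$$

Substituting $D_0=1296k^5m$ completes the proof. ∎

### 5.4 The number of evaluations

**Theorem 5.5.** Let $\rho\ge24$, put $m=\lceil e^6(N+1)\rho^{-k}\rceil$ and suppose that $D\ge1296k^5m$. Then every algorithm using at most $N$ evaluations has failure probability at least

$$\exp\big(-1400\,m\,(k^5+k\log m)\big).$$

*Proof.* We use the functions (2.1) with $b=(1+1/k)\epsilon/L$. Fix the seed, and answer every query as if the objective were the constant $Lb$. Let $p_1,\dots,p_{N+1}$ be the resulting queries and output, repeating points if the algorithm stops early.

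Suppose that a target $\mathcal A$ is at distance greater than $b$ from every $p_i$. Then $f_{\mathcal A}$ equals $Lb$ near each $p_i$. By induction on the queries, the algorithm makes the same run on $f_{\mathcal A}$. It fails, because $Lb>\epsilon$.

Let $P$ select the first $D_0=1296k^5m$ coordinates, and put $\kappa=(1+3/k)/(\mu\sigma_-)$. For $G\in\mathcal S$ and $z\in\mathcal Z$, define

$$\mathcal A(G,z)=\{x:\ \kappa GPx=z\}.$$

This set has codimension $k$, and its distance from the origin is at most $\|z\|/(\kappa\sigma_-)\le\mu$. It is therefore a target. With $x_i=\kappa Pp_i$,

$$\operatorname{dist}(p_i,\mathcal A(G,z))\ge\|Gx_i-z\|/(\kappa\sigma_+).$$

Set $r=\kappa\sigma_+b$. Since $\sigma_+/\sigma_-\le1+2/k$,

$$r\le(1+1/k)(1+2/k)(1+3/k)/\rho.$$

Hence $r\le1$ and $(N+1)r^k\le m$.

For every seed, Theorem 5.4 with $n=N+1$ now shows that, with at least the stated probability, $G\in\mathcal S$ and the algorithm fails on $f_{\mathcal A(G,z)}$. The law of $(G,z)$ does not depend on the seed. Fubini's theorem therefore gives one objective on which the algorithm fails with at least that probability. ∎

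**Corollary 5.6.** Let $\rho\ge24$ and $0\le\eta\le1/4$, and let $\ell$ be given by (1.1). If an algorithm uses at most $N$ evaluations and has failure probability at most $\eta$, then

$$N+1\ \ge\ c\,\rho^k\,\frac{\ell}{k^5+k\log\ell}.$$

*Proof.* We begin with the classical volume bound. Fix $U\in\mathbb R^{D\times k}$ with orthonormal columns, and take the target $\{x:U^Tx=z\}$ with $z$ uniform in the ball of radius $\mu$. Each point $p_i$ of the previous proof is within distance $b$ of this target with probability at most $(b/\mu)^k\le e\rho^{-k}$. Thus $1-\eta\le e(N+1)\rho^{-k}$, and the integer $m$ of Theorem 5.5 satisfies

$$m\le(e^6+4)(N+1)\rho^{-k}.$$

Either $D<1296k^5m$, or Theorem 5.5 applies. In both cases $\ell\le1400m(k^5+k\log m)$. If $m\ge\ell$, the claim is immediate. Otherwise it follows on replacing $\log m$ by $\log\ell$. ∎

Independent repetition nearly attains this bound. The following estimates are routine, and we include them for comparison.

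**Proposition 5.7.** Let $0<\eta\le1/4$ and $\rho\ge\sqrt k$. Failure probability at most $\eta$ is achieved

1. by Gaussian random search with $\lceil4\sqrt k\,\rho^k\log(1/\eta)\rceil$ evaluations;
2. by independent restarts of (RP) with a grid solver and at most $C_k\rho^k\log(1/\eta)$ evaluations, where $C_k$ depends only on $k$.

*Proof.* Let the columns of $U$ be an orthonormal basis of $\mathcal T$, and let $\{x:U^Tx=z\}$ be a target of minimizers. Both methods return the best point evaluated.

For the first, sample $x$ from $N(0,(\mu^2/k)I)$. It suffices that $\|U^Tx-z\|\le\mu/\rho$. Averaging the Gaussian density at $z+u$ and $z-u$, and then applying Stirling's formula, shows that this has probability at least

$$\rho^{-k}\,\omega_k\Big(\frac{k}{2\pi e}\Big)^{k/2}e^{-k/(2\rho^2)}\ge\frac{\rho^{-k}}{4\sqrt k}.$$

Independence gives the first claim.

For the second, take $d=k$ and $\delta=4\mu$. By Lemma A.1, (RP) is successful with probability at least $\mathbb P[|Z|\ge1/4]>3/4$. By Markov's inequality, $\|U^TA\|_F\le2k$ with probability at least $3/4$, and then the reduced objective is $2kL$-Lipschitz. When both events occur, a grid with covering radius $\epsilon/(2kL)$ contains an $\epsilon$-minimizer. Such a grid has $O_k(\rho^k)$ points, and $\lceil\log_2(1/\eta)\rceil$ restarts suffice. ∎

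Suppose that $\rho\ge24\sqrt k$ and $e^{-D}\le\eta\le1/4$. For fixed $k$, Corollary 5.6 shows that adaptivity, derivatives and correlations between embeddings can together improve on restarted REGO by a factor of at most $O_k(\log\log(1/\eta))$. If also $\log\log(1/\eta)\le k^4$, Gaussian random search is optimal up to a factor polynomial in $k$.

## 6 Conclusions and future work

Among Lipschitz embeddings at the Gaussian scale, the optimal half-width of the reduced box is $(\mu/d)\min\{D,\log(1/\eta)\}^{1/d}$ up to absolute constants, for $d\ge d_e$ and $\eta\le1/4$. The polynomial failure rate of (RP) and its dependence on $d-d_e$ can therefore both be removed. In terms of evaluations, much less can be gained: in the range stated above, nearly all of the factor $\log(1/\eta)$ paid by restarts is unavoidable.

Three gaps remain.

- We have not removed the term $\log\ell$ from Corollary 5.6. It comes from the determinant in Lemma 5.1. We expect that Theorem 5.4 holds with $\exp(-C_km)$ on the right-hand side, but we have no proof.
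- Theorem 4.2 determines the volume of the optimal box only up to a factor $C^d$, and our constants are too large to guide practice.
- The deterministic embedding comes from an existence argument, and an explicit construction would be of interest.

## Appendix A. Technical definitions and results

### A.1 Gaussian vectors and matrices

**Lemma A.1** ([8, Theorems 3.7 and 3.10]). Let $A$ be a $D\times d$ Gaussian matrix, let $U\in\mathbb R^{D\times d}$ have orthonormal columns and let $z\ne0$. Then $y^*=(U^TA)^{-1}z$ has a rotation-invariant law, and $\|z\|^2/\|y^*\|^2\sim\chi_1^2$.

**Lemma A.2** (standard tail bounds; see [9] for (ii)). Let $t>0$ and $0<\tau<1$.

(i) We have $\sqrt{2/\pi}\,\frac{t}{1+t^2}\,e^{-t^2/2}\le\mathbb P[|Z|\ge t]\le e^{-t^2/2}$.

(ii) A $D\times d$ Gaussian matrix $A$ satisfies $\mathbb P[\|A\|>\sqrt D+\sqrt d+t]\le e^{-t^2/2}$.

(iii) A standard Gaussian vector $g\in\mathbb R^D$ satisfies $\mathbb P[\|g\|\le\tau\sqrt D]\le(\tau\sqrt e)^D$.

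**Theorem A.3** ([19]). For a finite or countable family of centred, jointly Gaussian variables $X_i$ and numbers $a_i>0$,

$$\mathbb P\big[|X_i|\le a_i\text{ for all }i\big]\ge\prod_i\mathbb P\big[|X_i|\le a_i\big].$$

### A.2 Hitting sets

The *VC dimension* of a family of sets is the largest size of a finite set all of whose subsets arise as intersections with members of the family.

**Theorem A.4** ([14, 15]). Let a family of subsets of a Euclidean space be indexed by $p$ real parameters. Suppose that membership is given by a fixed Boolean combination of $s$ polynomial equations and inequalities, of degree at most $q$ in the point and the parameters.

(i) The VC dimension of the family is at most $V=2p\log_2(8eqs)$.

(ii) For every Borel probability measure $\nu$ and every $0<\alpha<1$, there is a set of at most $C(V/\alpha)\log(2/\alpha)$ points in the support of $\nu$ that meets every member of measure at least $\alpha$.
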